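\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\relu}{\mathit{ReLU}}
\newcommand{\comb}{\mathit{comb}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\msg}{\mathit{msg}}
\newcommand{\LVP}{\mathrm{LVP}}
\newcommand{\NE}{\mathrm{NE}}

\title{Verifying Floating-Point Graph Neural Networks Ranges from PSPACE-complete to Undecidable,\\ Depending on How Sums Are Evaluated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Floating-point addition is not associative, so the output of a quantized Graph Neural Network (GNN) depends on how its messages are summed. S\"alzer, Schwarzentruber and Troquard, working with running sums, proved that the linear-constrained validity problem (LVP) is PSPACE-complete. We treat arbitrary summation schemes on graphs of unbounded out-degree. Our main theorem is that, in each standard IEEE binary format, a single sum of vectors can run any succinctly given tree automaton on the tree along which the sum is evaluated. The construction uses signed messages and overflow. It follows that LVP is decidable for a scheme exactly when nonemptiness of tree automata over that scheme is. For a fixed format, LVP is PSPACE-complete for running sums, EXPTIME-complete for an unspecified reduction tree, coNEXPTIME-complete when each layer has its own unspecified order, and EXPSPACE-complete for pairwise summation. It is undecidable when one layer sums pairwise and the next uses a strided reduction. The lower bounds need at most two message-passing layers and no global readout. We also give a relaxation that is sound for all schemes at once and is in coNP for fixed format and depth.
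\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) update the state of each vertex from the sum of the messages sent by its neighbours. A formal guarantee about a deployed GNN has to account for the fixed-width arithmetic in which it runs. S\"alzer, Schwarzentruber and Troquard~\cite{SST25} introduced the linear-constrained validity problem (LVP) for such \emph{quantized} GNNs and proved it PSPACE-complete. Their upper bound is largely independent of the number format and of the activation function. These two, however, do not determine what the network computes.

\begin{example}\label{ex:intro}
A GNN running in 16-bit floating point monitors a payment network. It flags an account when the risk scores of its partners sum to at least $1$. Suppose the scores are stored as $1, 2048, 1, -2048$. Since $2048+1$ rounds to $2048$, three textbook algorithms give three results:
\begin{align*}
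\text{running sum:}&\quad ((1+2048)+1)-2048=0,\\
\text{pairwise summation:}&\quad (1+2048)+(1-2048)=1,\\
\text{strided reduction:}&\quad (1+1)+(2048-2048)=2.
\end{align*}
A proof that the account is not flagged is correct only for the first.
\end{example}

The tableau method of~\cite{SST25} models running sums, with the same order in every layer. Numerical libraries often use pairwise summation~\cite{Higham93}. Parallel hardware uses strided reductions~\cite{Harris07}, or orders that change from one call to the next~\cite{Shan24}. One might expect the choice to be irrelevant to the complexity of verification, since there are finitely many numbers in every case. We show that it determines both the complexity and the decidability of the problem.

Our results concern graphs of unbounded out-degree and GNNs without global readout.
\begin{itemize}
\item We define LVP relative to an arbitrary \emph{summation scheme} (Section~\ref{sec:schemes}) and reduce it to nonemptiness of tree automata over the scheme. We also show that a relaxation covering all schemes is in coNP for fixed format and depth (Section~\ref{sec:upper}).
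\item We prove the converse for every standard IEEE binary format: one aggregation can run any tree automaton, given by circuits, on its own reduction tree. Hence the two problems are decidable for exactly the same schemes (Section~\ref{sec:simulation}).
\item We derive the classification in Table~\ref{tab:results} (Section~\ref{sec:lower}).
\end{itemize}
The lower bounds use signed messages and overflow to infinity. We do not claim them for saturating arithmetic (see Remark~\ref{rem:overflow}).

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Summation of message vectors & LVP & Layers\\
\midrule
running sum, same order in all layers & PSPACE-complete & 1\\
unspecified tree, same in all layers & EXPTIME-complete & 1\\
unspecified order or tree in each layer & coNEXPTIME-complete & 2\\
pairwise only, or strided only & EXPSPACE-complete & 1\\
pairwise and strided in alternate layers & undecidable & 2\\
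\bottomrule
\end{tabular}
\caption{LVP for a fixed IEEE format, ReLU activation and unbounded out-degree. The last column gives the number of message-passing layers in the lower bound. The upper bounds hold for any depth. In the first row, completeness for unbounded depth is due to~\cite{SST25}.}
\label{tab:results}
\end{table}

\section{Fundamentals}

\paragraph{Fixed-width Arithmetic}
An \emph{arithmetic} $\K$ is a finite set of values with a commutative addition that has a neutral element $0$, a multiplication, comparisons and an activation function. In the upper bounds, unless stated otherwise, the bit-width may be part of the input in unary, and all operations are computable in polynomial space.

The lower bounds hold for each fixed \emph{IEEE format}. By this we mean a binary format following IEEE~754, with rounding to nearest, precision $p\geq 2$ and largest exponent $e\geq p$. Examples are binary16, bfloat16, binary32 and binary64. We identify the two zeros, and we identify all NaNs. The values $\pm\infty$ and NaN are \emph{non-finite}. Put $B=2^e$. Then:
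\begin{enumerate}
\item[(F1)] $B+B=+\infty$ and $(-B)+(-B)=-\infty$.
\item[(F2)] A sum with a non-finite operand is non-finite.
\item[(F3)] Zero times a non-finite value is NaN, and a sum with a NaN operand is NaN.
\end{enumerate}
The activation in the lower bounds is ReLU as defined in~\cite{SST25}: it returns $z$ when $z\geq0$ holds, and $0$ in all other cases. In particular $\relu(\mathrm{NaN})=0$.

\paragraph{Graphs}
A graph $G=(V,E,\ell)$ is finite and directed, and $\ell$ labels its vertices with vectors over $\K$. A \emph{pointed graph} is a pair $(G,v)$ with $v\in V$. The \emph{successors} of $v$ are the vertices $w$ with $(v,w)\in E$.

\paragraph{Graph Neural Networks}
A feedforward network (FNN) is a sequence of affine maps, each followed by the activation and evaluated in $\K$ in some fixed way. Matrices are dense, so zero weights are multiplied like any others.

A \emph{GNN} $N$ with $d$ layers consists of FNNs $\enc$, $\comb_1,\dots,\comb_d$, $\mathit{out}$ and matrices $W_1,\dots,W_d$. It computes
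\[
\bx^0_v=\enc(\ell(v)),\qquad
\bx^j_v=\comb_j\Big(\bx^{j-1}_v,\ \sum_{(v,w)\in E}W_j\bx^{j-1}_w\Big),
\]
and its output at $v$ is $\mathit{out}(\bx^d_v)$. We call $W_j\bx^{j-1}_w$ a \emph{message}. An empty sum is the zero vector. The encoder and the matrices may be omitted, which gives the GNNs of~\cite{SST25}. With them, the computation is still an expression of the logic of that paper.

\section{Summation Schemes and Tree Automata}\label{sec:schemes}

\subsection{Schemes}

A \emph{reduction tree} on a finite nonempty set $U$ is a rooted tree with leaf set $U$ in which every inner node has two children. Children are unordered, as addition is commutative. To sum vectors indexed by $U$ \emph{along} the tree, we place them at the leaves and add the values of the two children at every inner node.

A list $w_0,\dots,w_{r-1}$ has three standard reduction trees. For $r=1$ each is a single leaf. For $r\geq2$ we split the list in two and recurse on both parts:
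\begin{itemize}
\item the \emph{sequential} tree splits off the last element;
\item the \emph{pairwise} tree splits after the first $\lceil r/2\rceil$ elements;
\item the \emph{strided} tree splits into even and odd positions.
\end{itemize}
When $r$ is a power of two, the strided tree describes the parallel loop that adds entry $i+r/2$ to entry $i$ for all $i<r/2$, halves $r$, and repeats.

\begin{definition}
A \emph{schedule} on $U$ is a tuple $(T_1,\dots,T_d)$ of reduction trees on $U$. A \emph{scheme} $\Sch$ is a class of schedules closed under renaming the elements of $U$. An \emph{$\Sch$-execution} of a $d$-layer GNN on a graph chooses, for each vertex that has successors, a schedule $(T_1,\dots,T_d)\in\Sch$ on them. The messages of layer $j$ are summed along $T_j$.
\end{definition}

\begin{example}
The rows of Table~\ref{tab:results} refer to the following schemes.
\begin{itemize}
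\item $\mathsf{Seq}$: all $T_j$ are the sequential tree of one listing of $U$.
\item $\mathsf{Tree}$: all $T_j$ are one arbitrary reduction tree.
\item $\mathsf{FreeSeq}$ and $\mathsf{FreeTree}$: the $T_j$ are chosen independently, among sequential trees and among all trees respectively.
\item $\mathsf{Pair}$: all $T_j$ are the pairwise tree of one listing. Strided trees have the same shapes, so they define the same scheme.
\item $\mathsf{Mixed}$: for one listing, $T_j$ is its pairwise tree for odd $j$ and its strided tree for even $j$.
\end{itemize}
Under $\mathsf{Seq}$, $\mathsf{Pair}$ and $\mathsf{Mixed}$, the execution is determined by the adjacency lists of the input.
\end{example}

\begin{definition}
The problem $\LVP(\Sch)$ is as follows.
\begin{itemize}
\item Input: a GNN $N$ and systems of linear inequalities $L_{\mathrm{in}}$ and $L_{\mathrm{out}}$.
\item Question: for all pointed graphs $(G,v)$ with $\ell(v)$ satisfying $L_{\mathrm{in}}$, and all $\Sch$-executions of $N$ on $G$, does the output at $v$ satisfy $L_{\mathrm{out}}$?
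\end{itemize}
\end{definition}

\subsection{Automata}

A \emph{tree automaton} over an alphabet $\Sigma$ is a tuple $A=(Q,I,\Delta,F)$ with $I\subseteq\Sigma\times Q$, $\Delta\subseteq Q^3$ and $F\subseteq Q$. Let $T$ be a reduction tree on $U$ and $\lambda:U\to\Sigma$. A \emph{run} assigns a state to each node of $T$, subject to two conditions:
\begin{itemize}
\item a leaf $w$ with state $q$ satisfies $(\lambda(w),q)\in I$;
\item the children of an inner node with state $q$ have states $q_1,q_2$, in some order, with $(q_1,q_2,q)\in\Delta$.
\end{itemize}
The automaton \emph{accepts} $(T,\lambda)$ if some run has its root state in $F$. It is \emph{succinct} if $\Sigma=Q=\{0,1\}^k$ with $k\geq1$, and $I,\Delta,F$ are given by Boolean circuits. We assume $\Delta\neq\emptyset$, adding an unreachable state if necessary.

Tree automata define exactly the properties of leaf-labelled trees expressible in monadic second-order logic (MSO), and both translations are effective~\cite{TW68,Doner70}.

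\begin{definition}
The \emph{nonemptiness problem} $\NE(\Sch)$ is as follows.
\begin{itemize}
\item Input: tree automata $A_1,\dots,A_d$ over one alphabet $\Sigma$.
\item Question: are there a schedule $(T_1,\dots,T_d)\in\Sch$ on some set $U$ and a map $\lambda:U\to\Sigma$ such that each $A_j$ accepts $(T_j,\lambda)$?
\end{itemize}
\end{definition}

\section{Reasoning About GNNs Using Tree Automata}\label{sec:upper}

Fix a scheme $\Sch$ and a $d$-layer GNN. Let $H_i$ be the set of \emph{histories} $(\ell(v),\bx^0_v,\dots,\bx^i_v)$ that occur at some vertex in some $\Sch$-execution. A history has polynomially many bits. An instance of $\LVP(\Sch)$ is invalid iff $H_d$ contains a history whose label satisfies $L_{\mathrm{in}}$ and whose output violates $L_{\mathrm{out}}$.

For a history $g=(\ell,\bx^0,\dots,\bx^{i-1})$ and $1\leq j\leq i$, put $\msg_j(g)=W_j\bx^{j-1}$. Let $H$ be a set of such histories. A tuple $(\ba_1,\dots,\ba_i)$ is \emph{obtainable from $H$} if it is zero, or if there are a schedule $(T_1,\dots,T_d)\in\Sch$ on a set $U$ and a map $\lambda:U\to H$ such that, for each $j\leq i$, the vectors $\msg_j(\lambda(w))$ sum to $\ba_j$ along $T_j$.

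\begin{lemma}\label{lem:histories}
The set $H_0$ consists of all pairs $(\ell,\enc(\ell))$. For $1\leq i\leq d$, we have $(\ell,\bx^0,\dots,\bx^i)\in H_i$ iff $\bx^0=\enc(\ell)$ and some tuple $(\ba_1,\dots,\ba_i)$ obtainable from $H_{i-1}$ satisfies $\bx^j=\comb_j(\bx^{j-1},\ba_j)$ for all $1\leq j\leq i$.
\end{lemma}

\begin{proof}
The claim on $H_0$ is immediate. For the direction from left to right, take the schedule at the vertex and the histories of its successors.

Conversely, if the tuple is zero, use an isolated vertex. Otherwise take, for each $w\in U$, a separate graph and execution in which $\lambda(w)$ occurs at some vertex. Add a vertex labelled $\ell$ that has these vertices as successors, and give it the schedule. The new vertex does not affect the old ones, and it has the required history.
\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{th:upper}
For every arithmetic, $\LVP(\Sch)$ is decidable whenever $\NE(\Sch)$ is. Moreover, $\LVP(\Sch)$ is in PSPACE for $\mathsf{Seq}$, in EXPTIME for $\mathsf{Tree}$, in coNEXPTIME for $\mathsf{FreeSeq}$ and $\mathsf{FreeTree}$, and in EXPSPACE for $\mathsf{Pair}$.
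\end{theorem}

\begin{proof}
Obtainability of a nonzero tuple is an instance of $\NE(\Sch)$ over the alphabet $H_{i-1}$. For $j\leq i$, the states of $A_j$ are vectors over $\K$. A letter $g$ gets the state $\msg_j(g)$, the transitions are additions, and $\ba_j$ is the only final state. For $j>i$, the automaton accepts everything. So an algorithm for $\NE(\Sch)$ lets us compute $H_0,\dots,H_d$ by Lemma~\ref{lem:histories}.

For the specific schemes, put $M=\{(\msg_1(g),\dots,\msg_i(g)) : g\in H_{i-1}\}$.

\paragraph{Proof for $\mathsf{Seq}$}
This is the argument of~\cite{SST25}. To confirm that a history is in $H_i$, guess the histories of the successors one at a time. Confirm each recursively and keep only the $i$ running sums. Stop nondeterministically and check the equations of Lemma~\ref{lem:histories}. The recursion has depth at most $d$, so the space is polynomial. Savitch's theorem~\cite{Savitch70} removes the nondeterminism.

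\paragraph{Proof for $\mathsf{Tree}$}
The obtainable tuples are zero and the elements of the closure of $M$ under addition. There are exponentially many tuples, so the closure can be computed in exponential time.

\paragraph{Proof for $\mathsf{FreeSeq}$ and $\mathsf{FreeTree}$}
For each $j\leq i$, take a context-free grammar whose terminals are histories, whose nonterminals are vectors, and whose start symbol is $\ba_j$. It has the rules $\msg_j(g)\to g$. For $\mathsf{FreeTree}$ add all rules $(\mathbf b+\mathbf c)\to\mathbf b\,\mathbf c$. For $\mathsf{FreeSeq}$ add all rules $(\mathbf b+\msg_j(g))\to\mathbf b\,g$. A nonzero tuple is obtainable iff the Parikh images of these $i$ grammars intersect.

An existential Presburger formula for the Parikh image of a grammar can be computed in polynomial time~\cite{VSS05}. So this test is in NP in the size of the grammars. To certify invalidity, guess sets $H'_0,\dots,H'_d$ with a violating history in $H'_d$. Check each element of $H'_i$ by Lemma~\ref{lem:histories}, using $H'_{i-1}$ as the alphabet. Obtainability is monotone in the alphabet, so success implies $H'_i\subseteq H_i$ for all $i$. The guess $H'_i=H_i$ can succeed whenever the instance is invalid. All of this takes nondeterministic exponential time.

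\paragraph{Proof for $\mathsf{Pair}$}
Let $M_r$ be the set of tuples obtained with exactly $r$ successors. Then
\[
M_1=M,\qquad M_{2r}=M_r+M_r,\qquad M_{2r+1}=M_{r+1}+M_r.
\]
From $(M_r,M_{r+1})$ we can compute both $(M_{2r},M_{2r+1})$ and $(M_{2r+1},M_{2r+2})$. To test membership in $\bigcup_r M_r$, guess the binary digits of $r$ one by one and store only the current pair. This uses exponential space, and Savitch's theorem applies again.
\end{proof}

\subsection{A Relaxation That Covers Every Scheme}

In a \emph{relaxed execution}, each coordinate of each sum is evaluated along its own arbitrary reduction tree. Every $\Sch$-execution is a relaxed execution. Validity for relaxed executions therefore implies validity for all schemes.

\begin{theorem}\label{th:relaxed}
For each fixed arithmetic $\K$, LVP for relaxed executions is in PSPACE. For each fixed number of layers it is in coNP.
\end{theorem}

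\begin{proof}
For $a\in\K$, let $P_a\subseteq\mathbb N^{\K}$ contain the multiplicity vectors of the multisets that sum to $a$ along some tree. Include the zero vector in $P_0$. By Parikh's theorem~\cite{Parikh66}, each $P_a$ is a finite union of linear sets. These sets depend only on $\K$.

Lemma~\ref{lem:histories} holds for relaxed executions with the same proof. A tuple is now obtainable iff there is a multiset of histories whose messages, in each coordinate with target value $a$, have their multiplicity vector in $P_a$. Guess one linear set for each coordinate. What remains is a system of linear equations over $\mathbb N$. Its unknowns are the multiplicities of the histories and the coefficients of the periods. It has $s$ equations, namely $|\K|$ per coordinate, and its coefficients are bounded in absolute value by a constant $c$.

If such a system is solvable, it has a solution with at most $2s\log_2(4sc)$ nonzero unknowns~\cite{ES06}. So we guess polynomially many histories, solve the resulting integer program in NP, and confirm the histories recursively. The recursion has polynomial branching and depth $d$. Invalidity can thus be certified in nondeterministic polynomial space, and in nondeterministic polynomial time when $d$ is fixed.
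\end{proof}

\section{Running a Tree Automaton in a Single Sum}\label{sec:simulation}

We now prove the converse of the reduction in Theorem~\ref{th:upper}.

\begin{theorem}\label{th:simulation}
Fix an IEEE format. From succinct tree automata $A_1,\dots,A_d$ over one alphabet, one can compute in polynomial time a $d$-layer ReLU GNN $N$ with outputs in $\{0,1\}$. Its output is $0$ at vertices without successors. For every schedule $(T_1,\dots,T_d)$ on a set $U$, the following are equivalent:
\begin{enumerate}
\item for some labelling $\lambda$ of $U$, each $A_j$ accepts $(T_j,\lambda)$;
\item $N$ outputs $1$ at $v$ in some execution on some graph where $v$ has successor set $U$ and uses this schedule.
\end{enumerate}
In the second condition the graph can be taken to be a star with centre $v$.
\end{theorem}

The difficulty is that the network can compute freely only at the leaves and at the root of a reduction tree. An inner node merely adds, and it may be arbitrarily far from every leaf. The one test available there is overflow.

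Draw the tree in the plane and consider the gaps between consecutive leaves, together with one gap at each end. Each subtree lies between two gaps, and each inner node owns the gap between its children. We store the transition used at a node in a \emph{record} attached to its gap, where the adjacent leaf can check it. Each leaf sends a difference of encodings of its two gaps, so that sums telescope. We then choose the encodings so that every unintended addition overflows.

Until Section~\ref{sec:network}, fix one succinct automaton $A=(Q,I,\Delta,F)$ with $Q=\{0,1\}^k$. Vectors are over $\mathbb Z$ there.

\subsection{Records}

Let $D=\{1,2,4,8\}\subseteq\mathbb Z_{15}$. It has two properties:
\begin{enumerate}
\item[(D1)] Doubling permutes $D$.
\item[(D2)] No sum of one, two or three elements of $D$, with repetition, is $0$.
\end{enumerate}
For (D2), such a sum lies between $1$ and $24$ as an integer, and $15$ is not a sum of at most three powers of two.

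A \emph{key} is a tuple $\kappa=(\pi,\nu,\alpha,\beta)\in\mathbb Z_{15}^2\times Q^2$. Two keys determine the state
\[
q(\kappa,\kappa')=\beta(\kappa)\oplus\alpha(\kappa'),
\]
where $\oplus$ is bitwise exclusive or. A \emph{record} is a triple of keys $X=(X^L,X^\bullet,X^R)$. The middle key is its own, and the other two are meant to be copies of the keys of the enclosing gaps. We write $\pi(X)$ and $\nu(X)$ for the components of $X^\bullet$. The record is \emph{admissible} if
\[
\big(q(X^L,X^\bullet),\ q(X^\bullet,X^R),\ q(X^L,X^R)\big)\in\Delta .
\]

Say that $X$ is \emph{younger} than $Y$ if $\nu(X)-\nu(Y)\in D$. Write $X\to Y$ if $\pi(Y)-\pi(X)\in D$ and one of the following holds:
\begin{itemize}
\item $Y$ is younger than $X$ and $Y^L=X^\bullet$;
\item $X$ is younger than $Y$ and $X^R=Y^\bullet$.
\end{itemize}
By (D2), neither $\to$ nor ``younger'' has a cycle of length at most three.

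\begin{lemma}\label{lem:triangle}
If $X\to Z$, $Z\to Y$ and $X\to Y$, then $Z^L=X^\bullet$ and $Z^R=Y^\bullet$.
\end{lemma}

\begin{proof}
Of any two of the three records, one is younger than the other. There is no cycle, so one record is younger than both others. If it is $X$, then $Z^\bullet=X^R=Y^\bullet$, which contradicts $\pi(Y)-\pi(Z)\in D$. If it is $Y$, then $Z^\bullet=Y^L=X^\bullet$, which contradicts $\pi(Z)-\pi(X)\in D$. So it is $Z$, and the claim follows from $X\to Z$ and $Z\to Y$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $X\to Y$ and $(q_1,q_2,q(X^\bullet,Y^\bullet))\in\Delta$. There is an admissible record $Z$ with $X\to Z\to Y$, $q(X^\bullet,Z^\bullet)=q_1$ and $q(Z^\bullet,Y^\bullet)=q_2$.
\end{lemma}

\begin{proof}
Put $Z^L=X^\bullet$ and $Z^R=Y^\bullet$. By (D1), $\pi(Y)-\pi(X)=2s$ for some $s\in D$. Put $\pi(Z)=\pi(X)+s$.

The values $\nu(X),\nu(Y)$ are $c$ and $c+t$, in some order, with $t\in D$. Put $\nu(Z)=c+2t$. Since $t,2t\in D$, the record $Z$ is younger than both $X$ and $Y$. Hence $X\to Z\to Y$.

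Finally put $\alpha(Z^\bullet)=q_1\oplus\beta(X^\bullet)$ and $\beta(Z^\bullet)=q_2\oplus\alpha(Y^\bullet)$. This gives the two states and makes $Z$ admissible.
\end{proof}

\subsection{Vectors}

For $1\leq i\leq k$, obtain $X[i]$ from $X$ by keeping only the $i$-th bit of $\alpha$ and of $\beta$ in each of the three keys. Then $X[i]$ belongs to the set $C$ of records for $k=1$, whose size is an absolute constant. The records $X[i]$ together determine $X$. Which case of the definition of $\to$ applies depends only on $\nu$. Therefore
\begin{equation}\label{eq:bitwise}
X\to Y\quad\text{iff}\quad X[i]\to Y[i]\text{ for all }i.
\end{equation}

Let $\Phi$ be the set of maps $\varphi:C\to\{-1,0,1\}$ that are nonzero at no more than two points and satisfy $|\varphi(c)-\varphi(c')|\leq1$ whenever $c\to c'$. For $X\to Y$, define a vector $u(X,Y)$ with $k|\Phi|$ coordinates by
\[
u(X,Y)_{i,\varphi}=\varphi(X[i])-\varphi(Y[i]).
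\]
Call a vector \emph{small} if its entries lie in $\{-1,0,1\}$. By~\eqref{eq:bitwise}, $u(X,Y)$ is small.

The vector $u(X,Y)$ is nonzero and determines $X$ and $Y$. Indeed, let $\mathbf 1_c\in\Phi$ be the indicator of $c$. Then $X[i]$ is the only $c$ for which coordinate $(i,\mathbf 1_c)$ is $1$, and $Y[i]$ is the only $c$ for which it is $-1$.

\begin{lemma}\label{lem:glue}
Let $X\to Y$ and $X'\to Y'$, and suppose that $u(X,Y)+u(X',Y')$ is small. After possibly exchanging the two pairs, we have $Y=X'$ and $X\to Y'$, and the sum is $u(X,Y')$.
\end{lemma}

\begin{proof}
Fix $i$. We have $X[i]\neq Y[i]$ and $X'[i]\neq Y'[i]$. Suppose that also $Y[i]\neq X'[i]$ and $Y'[i]\neq X[i]$. The indicator $\varphi$ of $\{X[i],X'[i]\}$ is in $\Phi$, and coordinate $(i,\varphi)$ of the sum is then $2$. This is excluded, so $Y[i]=X'[i]$ or $Y'[i]=X[i]$.

The first alternative implies $\pi(Y)=\pi(X')$ and the second implies $\pi(Y')=\pi(X)$. If both equalities held, the elements $\pi(Y)-\pi(X)$ and $\pi(Y')-\pi(X')$ of $D$ would sum to $0$. So the same alternative holds for every $i$. After an exchange it is the first, and $Y=X'$.

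Now $X[i]\to Y[i]\to Y'[i]$. Since $\to$ has no short cycles, $X[i]\neq Y'[i]$, and $Y'[i]\to X[i]$ fails. If $X[i]\to Y'[i]$ failed as well, then $\varphi=\mathbf 1_{X[i]}-\mathbf 1_{Y'[i]}$ would be in $\Phi$. Coordinate $(i,\varphi)$ of the sum would be $\varphi(X[i])-\varphi(Y'[i])=2$. Hence $X[i]\to Y'[i]$ for all $i$, and $X\to Y'$ by~\eqref{eq:bitwise}. The sum telescopes to $u(X,Y')$.
\end{proof}

A triple $(\sigma,X,Y)$ is \emph{legal} if $X\to Y$, the record $Y$ is admissible, and $(\sigma,q(X^\bullet,Y^\bullet))\in I$. A vector is \emph{final} if it equals $u(X,Y)$ for some $X\to Y$ with $q(X^\bullet,Y^\bullet)\in F$. Both properties can be tested by circuits computable from $A$ in polynomial time. For finality, the circuit decodes $X$ and $Y$ as above and checks the definition.

\begin{lemma}\label{lem:run}
The automaton $A$ accepts $(T,\lambda)$ iff there are legal triples $(\lambda(w),X_w,Y_w)$, one for each leaf $w$, such that the sum of the vectors $u(X_w,Y_w)$ below every node is small, and their total sum is final.
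\end{lemma}

\begin{proof}
\fbox{$\Rightarrow$} Fix an accepting run. We assign to each node a pair $X\to Y$ such that $Y$ is admissible and $q(X^\bullet,Y^\bullet)$ is the state of the node.

An admissible record $Y$ exists. Given $(q_1,q_2,q_3)\in\Delta$, put $\beta(Y^L)=0$, $\alpha(Y^\bullet)=q_1$, $\alpha(Y^R)=q_3$ and $\beta(Y^\bullet)=q_2\oplus q_3$. For the root, take this $Y$ and a record $X$ with $\pi(X)=\pi(Y)-1$, $\nu(X)=\nu(Y)+1$ and $X^R=Y^\bullet$. Choose $\beta(X^\bullet)$ to give the root state.

If an inner node has the pair $(X,Y)$, give its children the pairs $(X,Z)$ and $(Z,Y)$ from Lemma~\ref{lem:split}. The leaves receive legal triples. By telescoping, the sum below a node with pair $(X,Y)$ is $u(X,Y)$. It is small, and at the root it is final.

\fbox{$\Leftarrow$} We assign pairs from the leaves upwards. The invariant is that a node has a pair $X\to Y$, the record $Y$ is admissible, and the sum below the node is $u(X,Y)$. This holds at the leaves.

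At an inner node the sum is small. By Lemma~\ref{lem:glue}, the children have pairs $(X,Z)$ and $(Z,Y)$, in some order, with $X\to Y$. Assigning $(X,Y)$ to the node preserves the invariant. The record $Z$ is admissible, and Lemma~\ref{lem:triangle} gives $Z^L=X^\bullet$ and $Z^R=Y^\bullet$. Hence
\[
\big(q(X^\bullet,Z^\bullet),\ q(Z^\bullet,Y^\bullet),\ q(X^\bullet,Y^\bullet)\big)\in\Delta .
\]
The states $q(X^\bullet,Y^\bullet)$ therefore form a run. The total sum determines the pair at the root and is final, so the run is accepting.
\end{proof}

\subsection{The Network}\label{sec:network}

The FNNs must behave correctly on all inputs, including non-finite ones.

\begin{lemma}\label{lem:fnn}
In an IEEE format, ReLU FNNs for the following tasks can be constructed in polynomial time.
\begin{enumerate}
\item Evaluate a given Boolean circuit on bit vectors.
\item Map every vector over $\K$ to a bit vector, leaving bit vectors unchanged.
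\item Read $(\bx,\ba,\ba)$, where $\bx$ is a bit vector and every finite nonzero entry of $\ba$ has absolute value at least $1$. If all entries of $\ba$ are finite, return the bit $1$, the vector $\bx$, and bits indicating which entries of $\ba$ are positive and which are negative. Otherwise return only zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first task, $\relu(1-s-t)$ is a NOR gate and $\relu(s)$ copies a bit. Both are computed exactly.

For the second, apply three layers coordinatewise: $t_1=\relu(z)$, $t_2=\relu(1-t_1)$ and $t_3=\relu(1-Bt_2)$. Any NaN, including one caused by a zero weight, is sent to $0$. So $t_1\in[0,+\infty]$. The largest value below $1$ is $1-2^{-p}$, which gives $t_2\in\{0\}\cup[2^{-p},1]$. Since $B\geq2^p$, the value $t_3$ is a bit. On bit vectors, $t_3=z$.

For the third, the first layer computes $\relu(1)$, $\relu(\bx)$, $\relu(\ba)$ and $\relu(-\ba)$, with weight zero on the second copy of $\ba$. If $\ba$ has a non-finite entry, every neuron receives NaN by (F3) and returns $0$. Otherwise every neuron returns $0$ or a finite value that is at least $1$. Applying $t\mapsto\relu(1-t)$ twice sends $0$ to $0$ and these other values to $1$.
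\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simulation}]
The encoder maps the label of a vertex to a bit vector and reads it as $(\sigma,X_1,Y_1,\dots,X_d,Y_d)$. The state of the vertex consists of two bits $\mathit{bad}$ and $\mathit{acc}$ and of small vectors $u_1,\dots,u_d$. Each $u_j$ is stored as two bit vectors, its positive and negative parts.

Initially $\mathit{acc}=1$. If each $(\sigma,X_j,Y_j)$ is legal for $A_j$, then $\mathit{bad}=0$ and $u_j=u(X_j,Y_j)$. Otherwise $\mathit{bad}=1$ and all $u_j$ are zero.

The message of layer $j$ consists of two copies of $(\mathit{bad},Bu_j)$. It is computed exactly by a matrix with entries in $\{0,1,B,-B\}$. Both copies are summed along the same tree, so their sums agree. The function $\comb_j$ acts as follows.
\begin{itemize}
\item If the sum has a non-finite entry, it sets $\mathit{bad}$ to $1$ and everything else to $0$.
\item Otherwise it preserves $\mathit{bad}$ and $u_1,\dots,u_d$. It preserves $\mathit{acc}$ if the sum has the form $(0,Bu)$ with $u$ final for $A_j$. If not, it sets $\mathit{acc}$ to $0$.
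\end{itemize}
The output of $N$ is $\mathit{acc}$.

Consider a sum of values in $\{-B,0,B\}$ along a tree. If the exact sum below every node lies in $\{-B,0,B\}$, the computation is exact. Otherwise a lowest node where this fails has an infinite value by (F1), and the root is non-finite by (F2). A sum of bits is $0$ if all of them are $0$, and is at least $1$ otherwise. So the inputs of $\comb_j$ are as in the third part of Lemma~\ref{lem:fnn}, and their signs suffice for the test. That lemma provides all the FNNs in polynomial time. The zero vector is not final, so a vertex without successors outputs $0$.

Suppose that each $A_j$ accepts $(T_j,\lambda)$. Take a star with centre $v$ and leaf set $U$. Label $w\in U$ with $\lambda(w)$ and with the records that Lemma~\ref{lem:run} provides for each $j$. The leaves receive zero sums, so they keep $\mathit{bad}=0$ and their vectors $u_j$. Every sum at $v$ is exact and passes its test. The output is $1$.

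Conversely, suppose that the output at $v$ is $1$ in some execution. Let $\lambda(w)$ be the letter read by the encoder at $w\in U$. In each layer $j$, the sum at $v$ is finite and its first entry is $0$. So every successor has $\mathit{bad}=0$ before layer $j$. This bit is never reset to $0$. Hence the successor had legal triples and still holds its initial vector $u_j$. Since the sum is finite, the sum of the $u_j$ below every node of $T_j$ is small. Their total is final. By Lemma~\ref{lem:run}, $A_j$ accepts $(T_j,\lambda)$.
\end{proof}

Take no input constraint and the output constraint $y\leq0$. Theorem~\ref{th:simulation} then reduces $\NE(\Sch)$ for succinct automata to the complement of $\LVP(\Sch)$ in polynomial time. The reduction is the same for every scheme.

\begin{corollary}\label{cor:decidable}
Fix an IEEE format and ReLU activation.
\begin{enumerate}
\item For every scheme $\Sch$, $\LVP(\Sch)$ is decidable iff $\NE(\Sch)$ is.
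\item Let $\Sch$ use one tree for all layers, drawn from a class $\mathcal T$. Then $\LVP(\Sch)$ is decidable iff MSO satisfiability over $\mathcal T$ is decidable.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part combines Theorems~\ref{th:upper} and~\ref{th:simulation}. In the second, an instance of $\NE(\Sch)$ asks whether some tree in $\mathcal T$ has a labelling and $d$ accepting runs, which is an MSO property. Conversely, each MSO sentence translates into a tree automaton.
\end{proof}

\begin{remark}\label{rem:overflow}
A convention on overflow is unavoidable, since pairwise summation of sufficiently many copies of any nonzero value overflows. Theorem~\ref{th:simulation} also yields the reduction if ReLU propagates NaN, or if overflow aborts the execution, provided that NaN outputs and aborted executions are not counted as counterexamples. The stars used in the proof never overflow.

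The theorem does not extend to every arithmetic. Saturating addition on $\{-1,0,1\}$ satisfies $a+a=a$. There, any reduction tree can be made perfect by duplicating leaves, so $\LVP(\mathsf{Pair})$ coincides with $\LVP(\mathsf{Tree})$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:complete}
Fix an IEEE format and ReLU activation.
\begin{enumerate}
\item $\LVP(\mathsf{Seq})$ is PSPACE-complete, $\LVP(\mathsf{Tree})$ is EXPTIME-complete, and $\LVP(\mathsf{Pair})$ is EXPSPACE-complete. Hardness holds with one layer.
\item $\LVP(\mathsf{FreeSeq})$ and $\LVP(\mathsf{FreeTree})$ are coNEXPTIME-complete. Hardness holds with two layers.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{th:upper}. By Theorem~\ref{th:simulation}, it suffices to prove hardness of $\NE(\Sch)$ for succinct automata. The three classes in the first part are closed under complement, and our automata for them ignore the letters.

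\paragraph{Proof for $\mathsf{Seq}$}
Take a deterministic polynomial-space machine and an input. The states are its configurations and an extra state $\mathit{tick}$. A leaf may get the initial configuration or $\mathit{tick}$. The transitions are $(c,\mathit{tick},c')$, where $c'$ is the successor of $c$. Accepting configurations are final. Every configuration in a run is reachable, and a computation of $t$ steps gives a run on the sequential tree with $t+1$ leaves. So some sequential tree is accepted iff the machine accepts.

\paragraph{Proof for $\mathsf{Pair}$}
We adapt the hardness proof for unary alternating automata~\cite{Holzer95,JS07}. Take a deterministic machine that uses fewer than $2^n$ cells, with $n$ polynomial in the input length. Write its configuration at time $t$ as a word $c_t$ indexed by $\mathbb Z_{2^n}$, with the control state attached to the scanned cell. Halting configurations repeat. There is a local rule $f$ with
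\[
c_{t+1}(i)=f\big(c_t(i-1),c_t(i),c_t(i+1)\big).
\]
The states are of two kinds, $(i,a)$ and $(i,a,b)$, where $a,b$ are cell contents. A leaf may get any state $(i,c_0(i))$. The transitions are
\[
(i,a),\,(i+1,b)\ \mapsto\ (i,a,b),\qquad
(i-1,a,b),\,(i,b,c)\ \mapsto\ (i,f(a,b,c)).
\]
A state $(i,a)$ is final if $a$ carries the accepting control state. These sets have circuits of polynomial size.

The two kinds alternate along each branch. In an accepted tree, all leaves therefore have even depth. In a pairwise tree with $r$ leaves, a subtree at depth $t$ has $\lfloor r/2^t\rfloor$ or $\lceil r/2^t\rceil$ leaves, so leaf depths differ by at most one. An accepted pairwise tree is thus perfect and of even height. By induction on $t$, the possible root states of the perfect tree of height $2t$ are exactly the pairs $(i,c_t(i))$. So some pairwise tree is accepted iff the machine accepts.

\paragraph{Proof for $\mathsf{Tree}$}
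Take a machine that also halts in fewer than $2^n$ steps, and add a time stamp $t<2^n$ to the preceding states. Leaves have time $0$. Both transitions require equal time stamps on the children. The first keeps the stamp and the second increments it. On any tree, induction shows that a state $(i,a)$ with time $t$ satisfies $a=c_t(i)$. Perfect trees provide all such states. Hence some tree is accepted iff the machine accepts.

\paragraph{Proof for $\mathsf{FreeSeq}$ and $\mathsf{FreeTree}$}
Given Wang tiles, $n$ in unary and a prescribed initial segment of the first row, it is NEXPTIME-complete to decide whether the $2^n\times2^n$ square can be tiled~\cite{vEB97}. A letter is a cell together with a tile. Leaves whose letter violates the prescription get no state.

The automaton $A_1$ has two states for each letter, a \emph{plain} one and a \emph{prefix} one. A leaf gets the prefix state of its letter if the cell is $(0,0)$, and the plain state otherwise. A transition combines the prefix state of one letter with the plain state of a letter for the next cell in row-major order. It requires the tiles to match horizontally if the cells are in the same row, and it returns the prefix state of the second letter. Prefix states of the last cell are final.

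A labelling is accepted by $A_1$ on some tree iff it contains each cell exactly once and satisfies the prescription and all horizontal constraints. That tree is sequential. Define $A_2$ in the same way for column-major order and vertical constraints. Both schemes allow the two trees to be chosen independently. So $(A_1,A_2)$ is a positive instance iff a tiling exists.
\end{proof}

\begin{remark}
Applying the construction for $\mathsf{Seq}$ to a $k$-bit counter gives invalid one-layer instances of size polynomial in $k$ whose counterexamples all have out-degree at least $2^k$. The bound $2^n|\varphi|$ on the out-degree in the appendix of~\cite{SST25}, with $n$ the bit-width, must therefore be replaced by one exponential in $|\varphi|$. Their PSPACE upper bound is unaffected.
\end{remark}

Pairwise and strided summation each give a decidable problem. Together they read a list by rows and by columns.

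\begin{theorem}\label{th:undecidable}
For each IEEE format, $\LVP(\mathsf{Mixed})$ is undecidable, already for two-layer ReLU GNNs.
\end{theorem}

\begin{proof}
We reduce the finite tiling problem, which is undecidable~\cite{Kari94}, to $\NE(\mathsf{Mixed})$ with two automata. Its input is a set of Wang tiles that contains the all-white tile. It asks for a tiling of some rectangle that has a white boundary and uses at least one other tile. By padding with white tiles, we may take the side lengths to be powers of two.

Our trees are unordered, so the letters must also fix an order of the rows and of the columns. A \emph{colouring} of a reduction tree maps its nodes to $\{1,2,3\}$ so that each inner node and its two children have three different colours. Every tree has a colouring, and a colouring is determined by its values on the leaves. It orders the leaves: at each inner node, put the child of smaller colour first.

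A letter consists of a tile, two colours $\gamma_1,\gamma_2$ and two bits $\mu_1,\mu_2$. The automaton $A_1$ checks that all leaves have depths of the same parity and that some tile is not all-white. It also checks that the leaves can be partitioned into leaf sets of subtrees, called \emph{rows}, such that:
\begin{enumerate}
\item[(a)] the leaves with $\mu_1=1$ form one row, the \emph{marked} row;
\item[(b)] each row has exactly one leaf with $\mu_2=1$;
\item[(c)] $\gamma_2$ is constant on each row;
\item[(d)] on each row, $\gamma_1$ extends to a colouring of the subtree, and in the resulting order the tiles match horizontally and are white at both ends.
\end{enumerate}
The automaton $A_2$ is defined likewise, with the indices $1$ and $2$ exchanged, \emph{columns} in place of rows, and vertical matching. All conditions are expressible in MSO, so both automata can be computed.

Suppose that $A_1$ accepts the pairwise tree and $A_2$ the strided tree of a labelled list. As in the proof for $\mathsf{Pair}$, the parity condition forces the list to have length $2^h$. Identify positions with $h$-bit words, most significant bit first. A subtree of the pairwise tree consists of the words with a given prefix. A subtree of the strided tree consists of the words with a given suffix.

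Let the prefix of the marked row have length $a$. By (a) for $A_1$ and (b) for $A_2$, each column meets this row exactly once. A column with a suffix shorter than $h-a$ would meet it at least twice. Now suppose that a longest column suffix $s$ is longer than $h-a$. Flipping the first bit of $s$ gives the sibling subtree. By maximality of $s$, this is also a column. The flipped bit lies among the first $a$ positions, so one of the two columns misses the marked row. This is a contradiction.

All column suffixes thus have length $h-a$. The same argument, applied to the marked column, shows that all row prefixes have length $a$. The positions therefore form a $2^a\times2^{h-a}$ array.

Each row is a copy of the same tree on the set of suffixes. By (c) for $A_2$, the colour $\gamma_1$ depends only on the suffix. Hence all rows order the columns in the same way. Symmetrically, all columns order the rows in the same way. With these two orders, the conditions (d) say that the array is a tiling with white boundary. It contains a tile that is not all-white.

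Conversely, take such a tiling of size $2^a\times2^b$ and a list of length $2^{a+b}$. Let prefixes of length $a$ be rows and suffixes of length $b$ be columns. Choose one colouring $\gamma_1$ for the common tree of the rows and one colouring $\gamma_2$ for the common tree of the columns. Place the tiles according to the induced orders, and mark any one row and any one column. Both automata accept. Theorem~\ref{th:simulation} completes the reduction.
\end{proof}

\section{Related Work}

The logical study of GNNs goes back to Barcel\'o et al.~\cite{Barcelo20}. Nunn et al.~\cite{Nunn24} and Benedikt, Lu and Tan~\cite{BLT} study verification in exact arithmetic. The latter prove that satisfiability is NEXPTIME-complete for ReLU GNNs with Boolean labels that aggregate only over successors. Theorem~\ref{th:undecidable} shows that such local networks can have an undecidable verification problem in floating point.

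The closest work is~\cite{SST25}, from which we take LVP and the procedure for running sums. Its lower bound needs unboundedly many layers. Chernobrovkin et al.~\cite{CSST25} add global readout and obtain (co)NEXPTIME-completeness. Kuusisto and Lutz~\cite{KL26} note that this lower bound relies on varying the bit-width, and that the upper bound does not cover floating point. Alsmann, Lange and S\"alzer~\cite{ALS26} study the complexity of verifying quantized FNNs.

Order dependence itself is well known. Ahvonen et al.~\cite{AHKL24} avoid it by sorting the summands by value. That is not a scheme in our sense, because the tree then depends on the data. Zombori et al.~\cite{Zombori21} use rounding errors to mislead FNN verifiers. Park, Park and Hwang~\cite{PPH26} use non-associativity to make floating-point transformers compute functions that are not permutation-equivariant.

Obtainability under $\mathsf{Tree}$ is a subpower membership problem with succinctly given generators. Subpower membership is EXPTIME-complete for a finite algebra constructed by Kozik~\cite{Kozik08}, and PSPACE-complete for certain finite semigroups~\cite{BKMS16}. Encoding the steps of a sequential computation by bounded difference vectors is familiar from 1-safe Petri nets~\cite{CEP95}. Our gaps come from the classical duality between binary trees and triangulated polygons. What Lemma~\ref{lem:run} adds is a simulation on the given tree, with no extra leaves to carry the transitions. This is why one reduction serves every scheme.

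\section{Conclusion and Perspectives}

For GNNs in an IEEE format, on graphs of unbounded out-degree, verification under a summation scheme is decidable exactly when nonemptiness of tree automata over that scheme is. Standard schemes give four different complexity classes and an undecidable problem. A verification claim about a quantized GNN should therefore name its summation algorithm along with its number format. The relaxation of Theorem~\ref{th:relaxed} offers an alternative, since a proof of validity for it holds under every scheme.

Our hard instances have large constants and very large out-degrees. The constants in Theorem~\ref{th:relaxed} also grow quickly with $|\K|$, so a practical version would need compact descriptions of the sets $P_a$. The classification for saturating arithmetic remains open. Remark~\ref{rem:overflow} shows that it requires a different argument.

\end{document}
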